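# Semilocal convergence of Newton's method under Lipschitz conditions using one telescoping inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main semilocal convergence theorem of I. K. Argyros and S. Hilout, Czechoslovak Math. J. 63 (2013), 115–141, for Newton's method in Banach spaces. The hypotheses are Lipschitz and center-Lipschitz conditions on the derivative with constants $L\ge L_0>0$, a bound $r_0$ on the first step with $(L+L_0)r_0\le1$, and the inclusion of a suitable ball in the domain. Completing a square shows that an explicit function of the current step length decreases by at least the length of the next step. Convergence and the error bounds follow by summation, with no nondiscrete induction, majorizing sequence or appeal to the Kantorovich theorem. The two companion theorems with linear bounds are also proved. An index and a ratio in the printed statements are corrected.

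*Keywords:* Newton's method, Banach space, semilocal convergence, center-Lipschitz condition, error bounds

*MSC 2020:* 65J15, 65H10, 49M15

## 1. Introduction

Let $\mathscr X$ and $\mathscr Y$ be Banach spaces, let $\mathscr D\subseteq\mathscr X$ be closed and convex, and let $F\colon\mathscr D\to\mathscr Y$ be Fréchet-differentiable. We seek a solution $x^\star$ of
$$F(x)=0 \tag{1.1}$$
as the limit of Newton's method (NM)
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

The starting point $x_0\in\mathscr D$ is assumed to satisfy the following conditions (C). The operator $F'(x_0)$ has a bounded inverse, and there are constants $r_0\ge0$ and $L\ge L_0>0$ such that, for all $x,y\in\mathscr D$,
$$\|F'(x_0)^{-1}F(x_0)\|\le r_0, \tag{1.3}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{1.4}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|. \tag{1.5}$$

Kantorovich's theorem [8] rests on the hypothesis $2Lr_0\le1$. Under it, sharp a priori bounds were given by Gragg and Tapia [7] and Pták [13], and a posteriori bounds by Potra and Pták [11], [12]. Argyros [1] weakened the hypothesis to
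$$(L+L_0)r_0\le1. \tag{1.6}$$
When (1.6) holds, put
$$c=\frac{1-L_0r_0}{L},\qquad a=\sqrt{c^2-r_0^2},\qquad b=r_0+c-a, \tag{1.7}$$
and, for $r\ge0$,
$$\omega(r)=\frac{r^2}{2\sqrt{a^2+r^2}},\qquad s(r)=r+\sqrt{a^2+r^2}-a, \tag{1.8}$$
with $\omega(0)=0$. The numbers $a$ and $b$ are called $a_1$ and $b_1$ in [2].

The main result of Argyros and Hilout [2, Theorem 4.1] is that the bounds of Potra and Pták hold under (1.6) with this value of $a$. Their argument sets up a family of approximate sets and solves a system of functional inequalities. It then refers to the nondiscrete induction of [11], [12] for the rest.

There is a quicker route through known results. One can apply Kantorovich's theorem at $x_1$, where the Lipschitz constant is at most $1/c$ and the step is at most $r_0^2/(2c)$. One then quotes the bounds of [7], [11] and treats uniqueness around $x_0$ separately. This leaves the work inside the quoted theorems.

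The short proofs of Kantorovich's theorem known to us compare (NM) with a second, scalar process. Such proofs are found in Ortega [10], Ciarlet and Mardare [5], Lecerf and Saadé [9], and Argyros and Ren [3], who use a telescopic majorizing series. The simplified proof of Ferreira and Svaiter [6] analyzes Newton's method for a quadratic, constructs invariant regions, and uses a further comparison for uniqueness. The bounds of Potra and Pták take an additional argument. Yamamoto [14] derived them from Kantorovich's theorem.

We work with the actual steps $d_n=\|x_n-x_{n-1}\|$ and prove that
$$d_{n+1}\le\sqrt{a^2+d_n^2}-\sqrt{a^2+d_{n+1}^2}\qquad(n\ge1). \tag{1.9}$$
The resulting proof is simpler in the following respects:

▷ there is no scalar iteration whose convergence must be established, and no family of sets;

▷ the a posteriori bound is just the sum of the inequalities (1.9), so it comes together with existence;

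▷ uniqueness follows from a halving argument that also covers equality in (1.6);

▷ the only tools are the Neumann series and the integral form of the Taylor remainder.

Several ingredients are not ours. The functions $\omega$ and $s$ are those of Pták and Potra [11]–[13], and their identity $s(r)=r+s(\omega(r))$ is the case of equality in (1.9). The substitution in Section 2 is classical [7], [13]. So is proving uniqueness by following the distance from the iterates to an arbitrary zero (see [6]). Inequalities of the form (1.9) are familiar from Caristi's theorem [4], which we do not use. Our contribution is to prove (1.9) directly for the Newton steps, in the same induction that shows they exist.

Section 2 records the elementary formulas needed. Section 3 proves (1.9), and Section 4 deduces the convergence theorems. Section 5 contains two examples.

## 2. Elementary estimates for (NM)

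We write $\overline U(x,r)$ for the closed ball with center $x$ and radius $r$, and $\omega^{(n)}$ for the $n$-th iterate of $\omega$, with $\omega^{(0)}(r)=r$. Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the zeros, the iterates nor the constants. In the proofs we therefore assume that $F'(x_0)=I$.

By the Neumann series, a bounded operator $A$ with $\|I-A\|\le1-\varepsilon$, where $\varepsilon>0$, is invertible and $\|A^{-1}\|\le1/\varepsilon$.

For $x,y\in\mathscr D$, the remainder
$$R(x,y)=F(y)-F(x)-F'(x)(y-x)=\int_0^1\bigl(F'(x+t(y-x))-F'(x)\bigr)(y-x)\,dt$$
satisfies
$$\|R(x,y)\|\le\frac L2\|y-x\|^2,\qquad \|R(x_0,y)\|\le\frac{L_0}2\|y-x_0\|^2. \tag{2.1}$$
As long as the iterates are defined and lie in $\mathscr D$, (1.2) gives
$$F(x_n)=R(x_{n-1},x_n),\qquad x_{n+1}-z=F'(x_n)^{-1}R(x_n,z)\quad\text{if }F(z)=0. \tag{2.2}$$

Now assume (1.6). Then $2L_0r_0\le1$, $c>0$ and $c\ge r_0$. Also $c\le a+r_0$, so $b\le2r_0$.

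The functions $s$ and $\omega$ are increasing, since $\omega(r)=\frac r2(1+a^2/r^2)^{-1/2}$ for $r>0$. If $a=0$, then $\omega(r)=r/2$ and $s(r)=2r$. If $a>0$, substitute $r=2at/(1-t^2)$ with $0\le t<1$. Then $\sqrt{a^2+r^2}=a(1+t^2)/(1-t^2)$, and so
$$\omega(r)=\frac{2at^2}{1-t^4},\qquad s(r)=\frac{2at}{1-t}.$$
Thus $\omega$ replaces $t$ by $t^2$. The value of $t$ that corresponds to $r_0$ is $\theta=r_0/(a+c)$, which equals $(c-a)/r_0$ when $r_0>0$. Hence, for $a>0$,
$$\omega^{(n)}(r_0)=\frac{2a\theta^{2^n}}{1-\theta^{2^{n+1}}},\qquad s(\omega^{(n)}(r_0))=\frac{2a\theta^{2^n}}{1-\theta^{2^n}}. \tag{2.3}$$

## 3. The telescoping inequality

For $n\ge1$, put
$$d_n=\|x_n-x_{n-1}\|,\qquad h_n=\sqrt{a^2+d_n^2},\qquad m_n=c-\|x_n-x_1\|.$$
The number $Lm_n$ will be the margin by which $F'(x_n)$ is invertible.

**Proposition 3.1.** *Assume* (C), (1.6) *and $\overline U(x_0,b)\subseteq\mathscr D$. Then* (NM) *is well defined and stays in $\overline U(x_0,b)$. For all $n\ge1$,*
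$$m_n>0,\qquad h_n\le m_n, \tag{3.1}$$
$$d_{n+1}\le h_n-h_{n+1}. \tag{3.2}$$

*Proof.* Since $d_1\le r_0$, we have $h_1\le c=m_1$. This is (3.1) for $n=1$.

Suppose that the iterates exist and satisfy (3.1) up to the index $n$. For $1\le k\le n$ we have $m_k\ge a$, so $\|x_k-x_0\|\le r_0+c-a=b$. In particular these points lie in $\mathscr D$. By (1.5) and (1.4),
$$\|I-F'(x_n)\|\le L_0r_0+L\|x_n-x_1\|=1-Lm_n.$$
Hence $x_{n+1}$ exists, and (2.1), (2.2) give
$$\|F'(x_n)^{-1}\|\le\frac1{Lm_n},\qquad d_{n+1}\le\frac{d_n^2}{2m_n}. \tag{3.3}$$
Since $d_n\le h_n\le m_n$, it follows that $d_{n+1}\le h_n/2$ and $2h_nd_{n+1}\le d_n^2$. Therefore
$$h_{n+1}^2=h_n^2-d_n^2+d_{n+1}^2\le(h_n-d_{n+1})^2.$$
Taking square roots proves (3.2). Finally, the triangle inequality gives $m_{n+1}\ge m_n-d_{n+1}$, and so
$$m_{n+1}\ge h_n-d_{n+1}\ge h_{n+1},\qquad m_{n+1}\ge m_n/2>0. \tag{3.4}$$
This is (3.1) for $n+1$. □

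## 4. Semilocal convergence of (NM)

The following is Theorem 4.1 of [2], with an index corrected (see Remark 4.4) and with uniqueness in a set that may be larger.

**Theorem 4.1.** *Assume* (C), (1.6) *and $\overline U(x_0,b)\subseteq\mathscr D$. Then* (NM) *is well defined, stays in $\overline U(x_0,b)$ and converges to a solution $x^\star$ of* (1.1). *This is the only solution in $\mathscr D\cap\overline U(x_0,2r_0)$, and hence the only one in $\overline U(x_0,b)$. Moreover,*
$$\|x_{n+1}-x_n\|\le\omega^{(n)}(r_0)\qquad(n\ge0), \tag{4.1}$$
$$\|x_n-x^\star\|\le s(\omega^{(n)}(r_0))\qquad(n\ge0), \tag{4.2}$$
$$\|x_n-x^\star\|\le\sqrt{a^2+\|x_n-x_{n-1}\|^2}-a\qquad(n\ge1). \tag{4.3}$$
*The right sides of* (4.1) *and* (4.2) *are given by* (2.3) *if $a>0$. They are $2^{-n}r_0$ and $2^{1-n}r_0$ if $a=0$.*

*Proof.* **Existence and bounds.** Summing (3.2) and using $h_k\ge a$, we get
$$\sum_{k>n}d_k\le h_n-a\qquad(n\ge1).$$
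Thus $\{x_n\}$ converges to a point $x^\star\in\overline U(x_0,b)$, and (4.3) holds. Since $\|F(x_n)\|\le Ld_n^2/2\to0$, we have $F(x^\star)=0$.

By (3.3) and (3.1), $d_{n+1}\le\omega(d_n)$. As $\omega$ is increasing, (4.1) follows. Then (4.2) follows from
$$\|x_n-x^\star\|\le d_{n+1}+h_{n+1}-a=s(d_{n+1}).$$

**Uniqueness.** Let $z\in\mathscr D$ be a zero of $F$ with $\|z-x_0\|\le2r_0$. By (2.1) and (2.2),
$$\|z-x_1\|\le2L_0r_0^2\le r_0\le m_1.$$
If $\|z-x_n\|\le m_n$, then (2.1), (2.2), (3.3) and (3.4) give
$$\|z-x_{n+1}\|\le\frac{\|z-x_n\|^2}{2m_n}\le\frac{\|z-x_n\|}2\le\frac{m_n}2\le m_{n+1}.$$
So $\|z-x_n\|$ is at least halved at every step, and $z=x^\star$. □

This completes the proof of the main theorem. We add the two results of [2] with linear bounds.

**Corollary 4.2.** *Assume* (C), (1.6) *and $\overline U(x_0,2r_0)\subseteq\mathscr D$. Then* (NM) *is well defined, stays in this ball and converges to the only solution $x^\star$ of* (1.1) *in it. For $n\ge0$,*
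$$\|x_{n+1}-x_n\|\le2^{-n}r_0,\qquad\|x_n-x^\star\|\le2^{1-n}r_0.$$

*Proof.* Apply Theorem 4.1, noting that $b\le2r_0$, $\omega(r)\le r/2$ and $s(r)\le2r$. □

This contains [2, Theorem 4.2]. The alternative hypothesis there, $L\le3L_0$ and $4L_0r_0\le1$, implies (1.6).

The last result is [2, Theorem 4.3], with its ratio corrected. The induction is a direct reading of the computation in [2, Proposition 3.6].

**Theorem 4.3.** *Assume* (C), *and put*
$$S=\sqrt{L^2+8L_0L},\qquad\delta=\frac{2L}{L+S},\qquad b_3=\frac{r_0}{1-\delta}.$$
*Suppose that*
$$(L+4L_0+S)\,r_0\le4 \tag{4.4}$$
*and $\overline U(x_0,b_3)\subseteq\mathscr D$. Then* (NM) *is well defined, stays in this ball and converges to the only solution $x^\star$ of* (1.1) *in it. For $n\ge0$,*
$$\|x_{n+1}-x_n\|\le\delta^nr_0,\qquad\|x_n-x^\star\|\le\delta^nb_3.$$

*Proof.* We have $\frac12\le\delta<1$ and
$$\frac{1-\delta}{L_0}=\frac{2\delta^2}{L}=\frac4{L+4L_0+S}.$$
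So (4.4) gives $L_0b_3\le1$ and $Lr_0\le2\delta^2$.

Suppose that $d_k\le\delta^{k-1}r_0$ for $1\le k\le n$, as is true for $n=1$. Then $\|x_n-x_0\|\le(1-\delta^n)b_3$, so $\|I-F'(x_n)\|\le1-\delta^n$. Hence $x_{n+1}$ exists and
$$d_{n+1}\le\frac{Ld_n^2}{2\delta^n}\le\frac{Lr_0}{2\delta^2}\,\delta^nr_0\le\delta^nr_0.$$
Summation gives convergence and the error bound, and $F(x^\star)=0$ as before.

Uniqueness is trivial if $r_0=0$, and it is contained in Corollary 4.2 if $L_0=L$. Otherwise the second bound in (2.1) gives $d_2\le L_0r_0^2/(2\delta)<\delta r_0$, so that $\|x^\star-x_0\|<b_3$. For any zero $z\in\overline U(x_0,b_3)$,
$$\|z-x^\star\|=\Bigl\|\int_0^1\bigl(I-F'(x^\star+t(z-x^\star))\bigr)(z-x^\star)\,dt\Bigr\|\le\frac{L_0}2\bigl(\|x^\star-x_0\|+\|z-x_0\|\bigr)\|z-x^\star\|.$$
The factor in front of $\|z-x^\star\|$ is less than $1$, so $z=x^\star$. □

**Remark 4.4.** In [2], the step estimates are printed with $\|x_n-x_{n-1}\|$ in place of $\|x_{n+1}-x_n\|$. Also, Theorem 4.3 there is printed with the ratio $\delta/2$, although its rate of convergence is $r\mapsto\delta r$. Example 5.1 shows that these printed versions are false, so both corrections are necessary. The closed forms (2.3) are undefined at $a=0$, which is why that case is stated separately. We do not treat [2, Theorem 4.5], which concerns the modified Newton method.

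**Remark 4.5.** For $L_0=L$, condition (1.6) is Kantorovich's hypothesis, and $a=\sqrt{1-2Lr_0}/L$, $b=1/L-a$. In this case the argument above proves existence and uniqueness in $\overline U(x_0,b)$ as in Kantorovich's theorem, together with the a priori bound of Gragg and Tapia and the a posteriori bound of Potra and Pták.

## 5. Numerical examples

**Example 5.1.** Let $\mathscr D=\mathbb R$, $x_0=0$ and $L_0=L$, and suppose that $0<2Lr_0\le1$. Take
$$F(x)=\frac L2x^2-x+r_0=\frac L2\Bigl(\bigl(\tfrac1L-x\bigr)^2-a^2\Bigr).$$
The iterates increase from $x_1=r_0$ to $x^\star=1/L-a$, and $m_n=1/L-x_n$. The identity $F(x_n)=Ld_n^2/2$ says that $m_n=h_n$. Hence $d_{n+1}=\omega(d_n)$, and (4.1)–(4.3) are all equalities.

In particular, $|x_n-x_{n-1}|=\omega^{(n-1)}(r_0)>\omega^{(n)}(r_0)$ for every $n\ge1$. If $2Lr_0=1$, then $\delta=\frac12$ and $x^\star-x_n=2^{1-n}r_0$, which rules out the ratio $\delta/2$.

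**Example 5.2.** From the family in [2, Example 5.1], take $F(x)=x^3-0.48$ on $\mathscr D=[0.48,1.52]$, with $x_0=1$. Then $r_0=0.52/3$, $L_0=2.52$ and $L=3.04$. Kantorovich's hypothesis fails, since $2Lr_0\approx1.054$. However, $(L+L_0)r_0\approx0.964$, and Theorem 4.1 applies with $a\approx0.06541$ and $b\approx0.29319$. The first steps are as follows.

| $n$ | $d_n$ | $\lvert x_n-x^\star\rvert$ | bound (4.3) |
|---|---|---|---|
| 1 | $1.73\cdot10^{-1}$ | $4.37\cdot10^{-2}$ | $1.20\cdot10^{-1}$ |
| 2 | $4.14\cdot10^{-2}$ | $2.27\cdot10^{-3}$ | $1.20\cdot10^{-2}$ |
| 3 | $2.26\cdot10^{-3}$ | $6.55\cdot10^{-6}$ | $3.91\cdot10^{-5}$ |

## Conclusion

Under the hypotheses of Theorem 4.1, the quantity $\sqrt{a^2+\|x_n-x_{n-1}\|^2}$ never exceeds the invertibility margin $m_n$, and it decreases by at least the length of the next step. One induction proves both facts. The main theorem of [2], with its index corrected, then follows by summation and halving.

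## References

[1] *I. K. Argyros*: On the Newton–Kantorovich hypothesis for solving equations. J. Comput. Appl. Math. 169 (2004), 315–332.

[2] *I. K. Argyros, S. Hilout*: Extending the applicability of Newton's method using nondiscrete induction. Czechoslovak Math. J. 63 (2013), 115–141.

[3] *I. K. Argyros, H. Ren*: A simplified proof of the Kantorovich theorem for solving equations using telescopic series. J. Numer. Anal. Approx. Theory 44 (2015), 146–153.

[4] *J. Caristi*: Fixed point theorems for mappings satisfying inwardness conditions. Trans. Amer. Math. Soc. 215 (1976), 241–251.

[5] *P. G. Ciarlet, C. Mardare*: On the Newton–Kantorovich theorem. Anal. Appl. 10 (2012), 249–269.

[6] *O. P. Ferreira, B. F. Svaiter*: Kantorovich's theorem on Newton's method. arXiv:1209.5704.

[7] *W. B. Gragg, R. A. Tapia*: Optimal error bounds for the Newton–Kantorovich theorem. SIAM J. Numer. Anal. 11 (1974), 10–13.

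[8] *L. V. Kantorovich, G. P. Akilov*: Functional Analysis. Pergamon Press, Oxford, 1982.

[9] *G. Lecerf, J. Saadé*: A short survey on Kantorovich-like theorems for Newton's method. ACM Commun. Comput. Algebra 50 (2016), 1–11.

[10] *J. M. Ortega*: The Newton–Kantorovich theorem. Amer. Math. Monthly 75 (1968), 658–660.

[11] *F. A. Potra, V. Pták*: Sharp error bounds for Newton's process. Numer. Math. 34 (1980), 63–72.

[12] *F. A. Potra, V. Pták*: Nondiscrete Induction and Iterative Processes. Research Notes in Mathematics 103. Pitman, Boston, 1984.

[13] *V. Pták*: The rate of convergence of Newton's process. Numer. Math. 25 (1976), 279–285.

[14] *T. Yamamoto*: Error bounds for Newton's iterates derived from the Kantorovich theorem. MRC Technical Summary Report 2843, University of Wisconsin–Madison, 1985.
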